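# How Long a Context Can a Neural Universal Denoiser Use in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss bound proposed for Neural DUDE concerns the exact minimizer of a non-convex estimated loss. We ask for which context sizes $k$ a polynomial-time denoiser can match the best network on every clean sequence of length $n$. For ReLU networks of any depth, with arbitrary real weights and between $\mathrm{polylog}(k)$ and $k^{o(1)}$ nodes, the answer is $k=(\log n)^{2+o(1)}$, the square of the range of DUDE. Below this size, on every full-rank channel with positive transition probabilities, one pass of gradient descent on a convex objective attains $1+o(1)$ times the loss of the best network, plus any prescribed inverse power of $k$. Above it, even a much weaker guarantee would solve learning parity with noise in dimension $p$ in time $\exp(p^{1-\gamma})$ for some $\gamma>0$. The key tool is a random perturbation of the first layer that the channel noise conceals. It makes the network a smooth function of its context, whatever the upper layers compute.

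## 1. Introduction

A universal discrete denoiser reconstructs an unknown sequence from its output through a known discrete memoryless channel. DUDE (Weissman et al., 2005) does so by counting symbols in each double-sided context of size $k$. It is fast, and it matches the best sliding-window denoiser while $k$ is at most a small multiple of $\log n$.

Neural DUDE (Moon et al., 2016) replaces the counts by a network and works empirically with much longer contexts. Moon (2017) studied the network that minimizes an unbiased estimate of the loss, and stated a bound on its excess loss that vanishes for $k=o(\sqrt n)$. That paper points out that the minimizer cannot be obtained in practice, because the objective is not convex. This leaves a basic question. *Can any efficient denoiser match the best network beyond the range of DUDE, and if so, how far beyond?*

In this paper, we show that the range is squared. We give a denoiser that uses $O(n^2)$ operations and matches all networks with $k^{o(1)}$ nodes when $k=(\log n)^\alpha$ and $\alpha<2$. It does not need to know the architecture it competes with. For $\alpha>2$, we show that no polynomial-time denoiser has this guarantee, under the standard near-exponential hardness assumption for learning parity with noise (LPN).

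The closest earlier results are in computational learning theory. Kernel methods learn Lipschitz or norm-bounded predictors (Shalev-Shwartz et al., 2011; Zhang et al., 2016), whereas Neural DUDE makes hard decisions. Smoothed agnostic learning covers low-dimensional concepts under Gaussian perturbations (Chandrasekaran et al., 2024) and one halfspace under bit flips (Kou and Meka, 2025). Those bounds depend on tail parameters that an individual sequence can make large.

Without distributional assumptions, Alman et al. (2026) learn functions of $M$ halfspaces in dimension $d$, in the realizable case, in time $2^{\sqrt d(\log d)^{O(M)}}$. A recent preprint (arXiv:2612.42369) reaches a square-root exponent in the agnostic case. For networks of fixed size, these results already suggest the exponent two. However, our networks can involve exponentially many halfspaces in their number of nodes, and they include every parity of the context. Under the LPN assumption, no distribution-free agnostic learner for them has a square-root exponent. Our upper bound therefore has to use the channel noise.

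Section 2 gives the notations and the denoiser, and Section 3 states the results. Section 4 presents four lemmas and proves the theorems, and Section 5 concludes. The remaining proofs are given in full in the Supplementary Material.

## 2. Notations and Preliminaries

The clean sequence $x^n\in\mathcal X^n$ is an individual sequence, and $Z^n\in\mathcal Z^n$ is its output through a channel $\mathbf\Pi$. All alphabets are finite. We assume that $\mathbf\Pi$ is known, has full row rank, and satisfies
$$\pi_0\triangleq\min_{x,z}\mathbf\Pi(x,z)>0 .$$
The loss $\mathbf\Lambda(x,\hat x)$ takes values in $[0,1]$. Logarithms are natural. The letter $C$ denotes constants that depend only on $\mathbf\Pi$ and $\mathbf\Lambda$.

Let $d=2k$ and $I=\{k+1,\dots,n-k\}$. The context at $i\in I$ is $\mathbf C_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})\in\mathcal Z^d$. The loss of a reconstruction is
$$\bar{\mathbf\Lambda}_n[\hat X^n]=\frac1n\sum_{i\in I}\mathbf\Lambda(x_i,\hat X_i).$$

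Let $\mathcal S$ be the set of single-symbol denoisers $s:\mathcal Z\to\hat{\mathcal X}$, and let $\Delta$ be the probability simplex over $\mathcal S$. Put $\boldsymbol\rho(x,s)=\mathbb E_{Z|x}\mathbf\Lambda(x,s(Z))$. With $\mathbf\Pi^\dagger$ the pseudoinverse, the estimated loss $\mathbf L=\mathbf\Pi^\dagger\boldsymbol\rho$ satisfies
$$\mathbb E_{Z|x}\mathbf L(Z,s)=\boldsymbol\rho(x,s).\tag{1}$$

A sliding-window denoiser is a map $f:\mathcal Z^d\to\mathcal S$, which applies $f(\mathbf C_i)$ to $Z_i$. For a class $\mathcal F$ of such maps, we use two benchmarks:

- $D_n(\mathcal F)$ is the least loss on $(x^n,Z^n)$ of a member of $\mathcal F$. This is the benchmark of Moon (2017).
- $D_n^{\rm per}(\mathcal F)$ is the least loss when a different member may be used for each residue of $i$ modulo $k+1$.

Clearly $D_n^{\rm per}\le D_n$.

### 2.1 Neural DUDE

A Neural DUDE network takes the one-hot encoded context, passes it through fully connected ReLU layers, and selects the $s\in\mathcal S$ with the largest output. Ties are broken in a fixed order. Let $\mathcal W_k^N$ be the resulting class of denoisers, over all architectures with at most $N$ hidden nodes and all real weights and biases. A bound on the weight norms would not change this class, since the layers can be rescaled without changing the decision.

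We will work with a larger class. Let $\mathcal F_k(m,M)$ consist of all denoisers that are functions of the outcomes of $M$ tests
$$\langle\mathbf a_h,W(\mathbf c)\rangle\ge\theta_h,\quad h=1,\dots,M,\qquad\text{where }\ W(\mathbf c)=\sum_{j=1}^dW_j(c_j)\in\mathbb R^m.\tag{2}$$
The maps $W_j$, the vectors $\mathbf a_h$, the thresholds $\theta_h$ and the function of the outcomes are all arbitrary.

For a network, take $W$ to be the linear map of its first layer. Under each of the $2^N$ activation patterns, every pre-activation and every difference of two outputs is affine in $W(\mathbf c)$. The signs of all these affine functions determine the actual pattern, layer by layer, and then the decision. Hence
$$\mathcal W_k^N\subseteq\mathcal F_k\big(N,\;2^N(N+|\mathcal S|^2)\big).\tag{3}$$

### 2.2 Kernel DUDE

Let $G=\max_z\|\mathbf L(z,\cdot)\|_2$ and $\lambda=\min\{\frac12,\frac{\log n}{64k}\}$, and define
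$$K(\mathbf c,\mathbf c')=(1-\lambda)^{|\{j\,:\,c_j\ne c_j'\}|}.$$
*Kernel DUDE* visits $i\in I$ in increasing order and computes
$$\mathbf u_i=-\frac1{\sqrt n}\sum_{\substack{j\in I,\ j<i\\ j\equiv i\ (\mathrm{mod}\ k+1)}}K(\mathbf C_j,\mathbf C_i)\,\mathbf g_j,\qquad \mathbf g_i=\mathbf L(Z_i,\cdot)+G\,\frac{\mathbf u_i-\mathbf p_i}{\|\mathbf u_i-\mathbf p_i\|_2},\tag{4}$$
in which $\mathbf p_i$ is the Euclidean projection of $\mathbf u_i$ on $\Delta$ and $0/0=0$. It draws $s_i\sim\mathbf p_i$ and outputs $\hat X_i=s_i(Z_i)$. The total cost is $O(n^2)$ arithmetic operations.

Note that $K(\mathbf c,\mathbf c')$ is the probability that the two contexts agree on a random set containing each position with probability $\lambda$. DUDE shares information between identical contexts. Kernel DUDE shares it between contexts that agree on $O(\log n)$ random positions.

## 3. Main Results

In LPN with dimension $p$ and noise $\delta\in(0,\frac12)$, a secret $\mathbf s\in\mathbb F_2^p$ is drawn uniformly. An algorithm may request independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle\oplus e)$, with $\mathbf a$ uniform and $e\sim\mathrm{Bernoulli}(\delta)$. Blum et al. (2003) recover $\mathbf s$ in time $2^{O(p/\log p)}$. The *LPN assumption* is that, for every $\gamma>0$, no algorithm running in time $\exp(p^{1-\gamma})$ recovers $\mathbf s$ with probability at least $1/4$ for all large $p$.

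**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Fix $\alpha>0$ and $A\ge1$. Let $k=\lceil(\log n)^\alpha\rceil$ and $(\log k)^{C_0}\le N\le k^{o(1)}$.*

*(i) Let $\alpha<2$ and $0<\gamma<\frac1\alpha-\frac12$. For all large $n$ and all $x^n$, with probability at least $1-e^{-\sqrt n}$, Kernel DUDE satisfies*
$$\bar{\mathbf\Lambda}_n[\hat X^n]\le(1+k^{-\gamma})\,D_n^{\rm per}(\mathcal W_k^N)+k^{-A}\le(1+k^{-\gamma})\,D_n(\mathcal W_k^N)+k^{-A}.$$

*(ii) Let $\alpha>2$, and consider Hamming loss on the binary symmetric channel with crossover probability $\delta$. Under the LPN assumption, no randomized polynomial-time denoiser satisfies either of*
$$\mathbb E\bar{\mathbf\Lambda}_n[\hat X^n]\le k^A\,\mathbb ED_n(\mathcal W_k^N)+\frac{\delta}{20k},\qquad \mathbb E\bar{\mathbf\Lambda}_n[\hat X^n]\le k^A\,\mathbb ED_n^{\rm per}(\mathcal W_k^N)+\frac{\delta}{20}$$
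*for all large $n$ and all $x^n$.*

*Remark:* With additive slack $k^{-2}$, the attainable ratio to the best network jumps at $\alpha=2$ from $1+o(1)$ to more than any power of $k$. For the periodic benchmark, the additive excess loss also jumps from $o(1)$ to a constant. The obstacle is purely computational. For $N=\mathrm{polylog}(k)$ and any $\alpha$, the counting argument in Section 4.3 shows that exhaustive minimization of the estimated loss has excess loss $n^{-1/2+o(1)}$.

Part (i) follows from a finite-sample bound.

**Theorem 2.** *There is $\kappa>0$, depending only on $\mathbf\Pi$ and $\mathbf\Lambda$, such that the following holds. Let $k\ge2$, $m,M\ge1$, $\eta\in(0,1]$ and $\epsilon\in(0,\frac12]$, and put $b=m\log(2k)\log(kmM/\epsilon)$. If*
$$k\,b^7\le\kappa\,\eta^2(\log n)^2,\tag{5}$$
*then for all $x^n$, with probability at least $1-e^{-\sqrt n}$, Kernel DUDE satisfies*
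$$\bar{\mathbf\Lambda}_n[\hat X^n]\le(1+\eta)\,D_n^{\rm per}\big(\mathcal F_k(m,M)\big)+\epsilon .$$

*Remark:* The number of tests enters only through $\log M$, which is why deep networks are covered. The parameters $m,M,\eta,\epsilon$ do not appear in (4), so the same denoiser meets the bound for every choice allowed by (5). No validation data are needed.

Part (ii) follows from an unconditional reduction.

**Proposition 1.** *Consider the channel and loss of Theorem 1(ii), and fix $A\ge1$. Let $p$ be large, $1\le m\le p$ and $N\ge m(\log p)^{C_0}$. In each case below, there is an explicit $k$ with $p^2/m\le k=O((p^2/m)\log^3p)$ that has the following property for every $n\ge8k$. Suppose a denoiser runs in time $T$ and has expected loss*

*(a) at most $\frac{\delta}{8(k+1)}$ on every $x^n$ with $\mathbb ED_n(\mathcal W_k^N)\le p^{-A}$, or*

*(b) at most $\frac{\delta}{16}$ on every $x^n$ with $\mathbb ED_n^{\rm per}(\mathcal W_k^N)\le p^{-A}$.*

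*Then LPN in dimension $p$ can be solved with probability at least $1/4$ in time $\mathrm{poly}(n,T)$.*

*Remark:* Taking $m$ to be a power of $p$ gives the conclusion of Theorem 1(ii) for $N=(\log n)^{\alpha'}$ whenever $0<\alpha'\le\alpha$ and $\alpha+\alpha'>2$. Thus, under the LPN assumption, some power of the network size is necessary in (5).

## 4. Proof of the Main Results

The proof of Theorem 2 replaces the best network by a function that gradient descent can learn. We first turn its real first layer into a sum in a small finite group (Lemma 1). We then find shifts of this sum that the channel noise conceals (Lemma 2). A random combination of these shifts removes the rapidly varying Fourier components (Lemma 3). What remains has small norm for the kernel $K$ (Lemma 4). These steps occur only in the analysis.

### 4.1 Additional notations and definitions

A random vector $\mathbf Y\in\mathcal Z^d$ is *noisy* if its coordinates are independent and each takes every value with probability at least $\pi_0$. For every $x^n$, each $\mathbf C_i$ is noisy and independent of $Z_i$.

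A *sketch* is a map $\phi(\mathbf c)=\sum_j\phi_j(c_j)$ into a finite abelian group $\Gamma$. Given a sketch and $\epsilon$, we write
$$\ell=\lceil\log(d|\Gamma|/\epsilon)\rceil .$$
An element $v\in\Gamma$ is *$\beta$-safe* if, for all noisy $\mathbf Y$ and all $h:\Gamma\to[0,1]$,
$$\mathbb Eh(\phi(\mathbf Y)+v)\le e^{32\beta\sqrt\ell}\;\mathbb Eh(\phi(\mathbf Y))+3e^{-2\ell}.\tag{6}$$
The *energy* of a character $\chi$ of $\Gamma$ is
$$\mathcal E(\chi)=\sum_{j=1}^d\max_{z,z'}\big|\chi(\phi_j(z))-\chi(\phi_j(z'))\big|^2 .$$

Finally, take orthonormal vectors $\mathbf e_*$ and $(\mathbf e_z)_{z\in\mathcal Z}$, and put
$$\Phi(\mathbf c)=\bigotimes_{j=1}^d\big(\sqrt{1-\lambda}\,\mathbf e_*+\sqrt\lambda\,\mathbf e_{c_j}\big).$$
Then $\langle\Phi(\mathbf c),\Phi(\mathbf c')\rangle=K(\mathbf c,\mathbf c')$ and $\|\Phi(\mathbf c)\|_2=1$.

### 4.2 Four lemmas

**Lemma 1.** *For each $f\in\mathcal F_k(m,M)$, there are a sketch $\phi$ with $\log|\Gamma|\le Cb$ and a map $g:\Gamma\to\mathcal S$ such that $\mathbb P\big(f(\mathbf Y)\ne g(\phi(\mathbf Y))\big)\le\epsilon$ for every noisy $\mathbf Y$.*

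*Proof sketch:* Each test has a scale at which it is anti-concentrated while its weights are nearly generated by a few numbers. This is the dissociated-set argument of inverse Littlewood–Offord theory (Tao and Vu, 2009). A barycentric spanner (Awerbuch and Kleinberg, 2008) reduces the $M$ tests to $m$.

**Lemma 2.** *For any sketch, $\{1,\dots,d\}$ has a partition into nonempty sets $J_0,J_1,\dots$, each of size at most $5\ell/\pi_0$, with the following property. If $0<\beta\le1/(16\sqrt\ell)$, $j\in J_t$, and $u$ is an integer with $|u|\le\beta\sqrt t$, then $u(\phi_j(z)-\phi_j(z'))$ is $\beta$-safe for all $z,z'$.*

*Proof sketch:* We peel off sets whose noise conceals every remaining coordinate, in the manner of Nagamochi and Ibaraki (1992). An entropy increment bounds their sizes. We extract a fair coin from each set (McDonald, 1979) and use the stability of the binomial law under shifts, familiar from differential privacy. The conclusion is a multiplicative form of almost-periodicity (cf. Croot and Sisask, 2010).

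**Lemma 3.** *For any sketch and $\eta\in(0,1]$, there is a random element $V$ of $\Gamma$ with two properties.*

*(a) For all noisy $\mathbf Y$ independent of $V$ and all $h:\Gamma\to[0,1]$,*
$$\mathbb Eh(\phi(\mathbf Y)+V)\le(1+\eta)\,\mathbb Eh(\phi(\mathbf Y))+C\epsilon .$$

*(b) Every character with $|\mathbb E\chi(V)|>e^{-\ell}$ has $\mathcal E(\chi)\le C\ell^7/\eta^2$.*

*Proof sketch:* We take $V$ to be a short random sum of the shifts in Lemma 2. A character survives only if it is near $1$ on all of them, and then a coordinate in $J_t$ moves it by $O(1/(\beta\sqrt t))$.

**Lemma 4.** *Suppose $k\ell^7/(\eta\log n)^2$ is at most a sufficiently small constant. For any $g:\Gamma\to\mathcal S$, let $\mathbf q(\mathbf c)\in\Delta$ be the law of $g(\phi(\mathbf c)+V)$. Then there is a real matrix $\Theta$ with*
$$\|\Theta\|_F^2\le|\mathcal S||\Gamma|^2n^{1/8},\qquad\max_{\mathbf c}\|\Theta\Phi(\mathbf c)-\mathbf q(\mathbf c)\|_\infty\le\epsilon .$$

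*Proof sketch:* A character has squared norm $\exp(O(\lambda k+\mathcal E(\chi)/\lambda))$. Both terms are small multiples of $\log n$ when $k\,\mathcal E(\chi)$ is a small multiple of $(\log n)^2$. This is where the exponent two arises.

### 4.3 Proof of the theorems

*Proof of Theorem 2:* It suffices to obtain an additive term $C\epsilon$, since dividing $\epsilon$ by a constant changes $b$ by a constant factor. Condition (5) gives $k\le(\log n)^2$ and $b\le(\log n)^{2/7}$, and a small $\kappa$ forces $n$ to be large. We may therefore assume that $k$, $1/\epsilon$ and $e^{Cb}$ are at most $n^{1/100}$.

We first control the benchmark. Each test in (2) is a threshold function of $d|\mathcal Z|$ bits, and there are at most $e^{Ck^2}$ such functions. Moreover, $M$ affine tests on $\mathbb R^m$ have at most $(M+1)^m$ joint outcomes. Hence the number of tuples $\mathbf f=(f_0,\dots,f_k)$ from $\mathcal F_k(m,M)$ is at most $\exp(k^3e^{Cb})$.

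Changing one noisy symbol changes the loss $\bar{\mathbf\Lambda}_n[\mathbf f]$ of a tuple by at most $Ck/n$. By McDiarmid's inequality, this loss deviates from its mean by more than $\epsilon$ with probability at most
$$2\exp\big(-\epsilon^2n/(Ck^2)\big)\le\exp(-n^{0.9}).\tag{7}$$
Fix the tuple $\mathbf f$ of least *expected* loss. A union bound gives, outside an event of probability $\exp(-n^{0.8})$,
$$\mathbb E\bar{\mathbf\Lambda}_n[\mathbf f]\le D_n^{\rm per}+\epsilon.\tag{8}$$

Apply Lemmas 1, 3 and 4 to each $f_t$, obtaining $\mathbf q_t$ and $\Theta_t^\star$. Lemma 4 applies because $\ell\le Cb$. Write $t(i)=i\bmod(k+1)$, and define
$$Q=\frac1n\sum_{i\in I}\big\langle\mathbf L(Z_i,\cdot),\mathbf q_{t(i)}(\mathbf C_i)\big\rangle .$$
Use (1), then Lemma 3(a) with $h=\boldsymbol\rho(x_i,g(\cdot))$, and then Lemma 1. This gives $\mathbb EQ\le(1+\eta)\mathbb E\bar{\mathbf\Lambda}_n[\mathbf f]+C\epsilon$. The bound (7) also applies to $Q$, so outside a further event of that probability,
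$$Q\le(1+\eta)\,\mathbb E\bar{\mathbf\Lambda}_n[\mathbf f]+C\epsilon.\tag{9}$$

Next, define
$$\psi(z,\mathbf u)=\langle\mathbf L(z,\cdot),\mathbf u\rangle+G\,\mathrm{dist}(\mathbf u,\Delta).$$
This function is convex and $2G$-Lipschitz in $\mathbf u$, and $\psi(Z_i,\mathbf u_i)\ge\langle\mathbf L(Z_i,\cdot),\mathbf p_i\rangle$. The vector $\mathbf g_i$ is a subgradient at $\mathbf u_i$. Thus, within each residue class $I_t$ of $I$, (4) is online gradient descent on the functions $\Theta\mapsto\psi(Z_i,\Theta\Phi(\mathbf C_i))$, started at zero with step $n^{-1/2}$. Telescoping $\|\Theta-\Theta_t^\star\|_F^2$, as in Zinkevich (2003), gives
$$\sum_{i\in I_t}\psi(Z_i,\mathbf u_i)\le\sum_{i\in I_t}\psi\big(Z_i,\Theta_t^\star\Phi(\mathbf C_i)\big)+\frac{\sqrt n}2\|\Theta_t^\star\|_F^2+\frac{2G^2|I_t|}{\sqrt n}.$$
We sum over $t$ and apply both bounds of Lemma 4 to obtain
$$\frac1n\sum_{i\in I}\langle\mathbf L(Z_i,\cdot),\mathbf p_i\rangle\le Q+C\epsilon+Cn^{-1/4}\le Q+C\epsilon.\tag{10}$$

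Finally, fix $t$ and condition on the noisy symbols outside $I_t$. This fixes every context $\mathbf C_i$ with $i\in I_t$, and $\mathbf p_i$ then depends only on earlier symbols in $I_t$. By (1), the terms
$$\mathbf\Lambda(x_i,s_i(Z_i))-\langle\mathbf L(Z_i,\cdot),\mathbf p_i\rangle,\qquad i\in I_t,$$
are bounded martingale differences. By Azuma's inequality, their sum exceeds $\epsilon n/(k+1)$ with probability at most $\exp(-n^{0.9})$. Summing over $t$ and combining with (8)–(10) proves the bound. The exceptional probabilities add up to less than $e^{-\sqrt n}$. ∎

*Proof of Theorem 1:* For (i), use (3) and Theorem 2 with $\eta=k^{-\gamma}$ and $\epsilon=k^{-A}$. Then $b=k^{o(1)}$, and (5) holds for large $n$ because $1+2\gamma<2/\alpha$.

For (ii), use Proposition 1 with $m=1$ and with $3A+6$ in place of $A$. For large $p$, we have $p^2\le k\le p^3$. The sequence $\lceil(\log n)^\alpha\rceil$ takes every large integer value, so we can choose $n$ for which it equals $k$. Then $\log n=p^{2/\alpha+o(1)}$, $n\ge8k$ and $N\ge(\log p)^{C_0}$.

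On the sequences in the proposition, $k^A$ times the expected benchmark is at most $k^{-2}$. The two guarantees in (ii) therefore imply conditions (a) and (b), respectively. Either would solve LPN in time $\mathrm{poly}(n)=\exp(p^{2/\alpha+o(1)})$, which contradicts the assumption. ∎

## 5. Concluding Remarks and Future Work

Channel noise lets an efficient denoiser match small networks of any depth on contexts of size $(\log n)^{2-o(1)}$, and under the LPN assumption the exponent cannot be improved. The guarantee is for Kernel DUDE, and says nothing about the cross-entropy training of Neural DUDE itself. Our constants are too large to predict performance at practical image sizes.

Three questions remain. First, our lower bound needs $\mathrm{polylog}(k)$ nodes, so networks of fixed size may allow longer contexts. Second, the hard additive gap is a constant for $D_n^{\rm per}$ but only of order $1/k$ for $D_n$. We do not know whether additive excess loss $o(1)$ over $D_n$ is attainable for some $\alpha>2$. Third, when $N$ is a power of $k$, our two bounds involve different powers of $N$. Proposition 1 suggests $kN=(\log n)^{2+o(1)}$ as the general boundary.

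## Supplementary Material: Detailed Proofs

### A.1 Proof of Proposition 1

Let $C_1$ be large in terms of $\delta$ and $A$, and put $r=\lceil C_1(p/m)\log p\rceil$. We use two facts about ReLU networks.

- A Boolean circuit of size $S$ can be computed with $O(S^2)$ nodes, by evaluating one gate per layer and carrying the other values forward.
- The binary digits of an integer $0\le U\le p^3$ can be extracted with $O(\log^2p)$ nodes. We start from the most significant digit and use $\mathbf 1\{U\ge u\}=(U-u+1)_+-(U-u)_+$ for integers $u$.

**A parity subnetwork.** Suppose each bit $a_l$ of $\mathbf a\in\mathbb F_2^p$ occurs at $r$ known offsets in the clean context. Given $\mathbf s$, split the $p$ indices into $m$ groups of size at most $2p/m$. For each group, one first-layer node adds up the noisy copies of the bits $a_l$ with $s_l=1$.

The mean of this sum is a known constant plus $(1-2\delta)r\sum_ls_la_l$, where the last sum is over the group and is taken in the integers. By Hoeffding's inequality, the deviation exceeds $(1-2\delta)r/4$ with probability at most
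$$2\exp\big(-(1-2\delta)^2rm/(16p)\big)\le p^{-A-2}.$$
Otherwise, arithmetic with $O(\log p)$ digits recovers $\sum_ls_la_l$ and its parity. A binary tree combines the $m$ parities. So $m\,\mathrm{polylog}(p)$ nodes compute $\langle\mathbf a,\mathbf s\rangle$ with error probability at most $p^{-A-1}$.

In both cases below, $x^n$ is a prefix of a concatenation of segments of length $P=k+1$. Each segment is built from its own vector $\mathbf a$. It has $R$ *label* positions, which hold $\langle\mathbf a,\mathbf s^1\rangle,\dots,\langle\mathbf a,\mathbf s^R\rangle$. The secrets are the same in all segments, and the other symbols do not depend on them.

**Sequences for (b).** A segment consists of $r$ copies of each $a_l$, followed by $R=pr$ labels. Thus $P=2R$. At a label position, use the parity subnetwork for the corresponding secret. At any other position, take the majority of the other $r-1$ copies. The network depends only on $i$ modulo $P$ and errs with probability at most $p^{-A}$. Hence $\mathbb ED_n^{\rm per}\le p^{-A}$.

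**Sequences for (a).** Here a single network must also locate itself within the segment. Put $t=\lceil C_1\log p\rceil$. Choose $B_0,B_1\in\{0,1\}^t$ at Hamming distance at least $t/10$, such that every misaligned length-$t$ window of a concatenation of two of these words is at distance at least $t/10$ from both.

Random words have this property with high probability. Indeed, each of the $O(t)$ conditions involves $t$ comparisons between distinct random bits, and each bit occurs in at most two comparisons. At least $t/3$ comparisons are therefore disjoint, and the condition fails with probability $e^{-\Omega(t)}$. After exchanging the words if necessary, some coordinate is $0$ in $B_0$ and $1$ in $B_1$.

A segment consists of $pr$ frames, and each $a_l$ is the data bit of $r$ consecutive frames. A frame consists of the marker $110$, the frame number in binary with a fixed number of digits, and the data bit. A $0$ is inserted after every bit that follows the marker, so $11$ occurs only at the start of a frame.

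We replace each bit by $B_0$ or $B_1$ accordingly. We then overwrite the last symbol of the segment by a single label, so that $R=1$. A frame now has length $F=O(\log^2p)$, and $P=prF$.

The network reads the symbols within distance $F$ of $i$, with $0$ in place of $Z_i$. It declares a length-$t$ window to be $B_0$ or $B_1$ if its distance from that word is at most $(\delta+(1-2\delta)/20)t$. The missing center and the label change a distance by at most two. By Hoeffding's inequality, with probability at least $1-p^{-A-1}$, exactly the aligned windows are declared, each with its correct value.

A circuit of size $\mathrm{polylog}(p)$ then finds the frame containing $i$, its contents, and the position of $i$ within it. This determines $x_i$ unless $i$ is the label position. At the label position, the network outputs the value of the parity subnetwork, which reads one copy of the data bit from each frame. Hence $\mathbb ED_n\le p^{-A}$. For a suitable absolute $C_0$ and large $p$, at most $m(\log p)^{C_0}$ nodes are used in either case.

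**The reduction.** In both cases, the expected loss of the denoiser is at most $\delta R/(8P)$. Since $n\ge8k$, the set $I$ contains at least $Rn/(2P)$ labels. Draw all secrets and all vectors $\mathbf a$ independently and uniformly, and choose a uniform label position $i\in I$. The denoiser errs at $i$ with probability at most $\delta/4$.

Let the unknown LPN secret $\mathbf s$ be the secret used at $i$, and draw the other secrets ourselves. One LPN sample then simulates the noisy version of one segment exactly. Simulate in this way every segment except the one containing $i$. For that segment, draw the noise bits at all positions other than $i$. Fix the coins of the denoiser and one additional fair bit.

Given a query $\mathbf a$, complete the remaining segment using $\mathbf a$. Run the denoiser twice, with $Z_i=0$ and with $Z_i=1$. Let $h(\mathbf a)$ be the common value of $\hat X_i$ if the two runs agree, and the additional bit otherwise.

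For uniform $\mathbf a$, let $\omega_1$ be the probability that the runs agree on the wrong value, and $\omega_2$ the probability that they disagree. The noise at $i$ is independent of these events. When the runs disagree, the denoiser keeps or flips $Z_i$, and so errs with probability at least $\delta$. Therefore $\omega_1+\delta\omega_2\le\delta/4$, and
$$\mathbb P\big(h(\mathbf a)\ne\langle\mathbf a,\mathbf s\rangle\big)=\omega_1+\frac{\omega_2}2\le\frac{\omega_1+\delta\omega_2}{2\delta}\le\frac18 .$$

By Markov's inequality, with probability at least $1/3$ the fixed function $h$ is wrong on at most $3/16$ of its inputs. In that event, $h(\mathbf a)\oplus h(\mathbf a\oplus\mathbf e_l)=s_l$ with probability at least $5/8$ over $\mathbf a$, where $\mathbf e_l$ is the $l$-th unit vector. A majority over $p$ trials for each $l$ recovers $\mathbf s$ with probability $1-o(1)$. ∎

### A.2 Proof of Lemma 1

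Fix $z_0\in\mathcal Z$. By shifting the thresholds in (2), we may assume $W_j(z_0)=0$ for all $j$. There are finitely many contexts, so we can lower the thresholds slightly without changing any test. We can then choose $\sigma_0>0$ such that
$$|\langle\mathbf a_h,W(\mathbf c)\rangle-\theta_h|>md\sigma_0\quad\text{for all }h,\mathbf c.\tag{11}$$

Put $r=\lceil\pi_0^{-1}\log(3mdM/\epsilon)\rceil$, and fix a test $h$. A *list* is a sequence $(j_1,z_1),\dots,(j_q,z_q)$ with distinct $j_l$. Write $y_l=\langle\mathbf a_h,W_{j_l}(z_l)\rangle$. The *separation* of the list is the minimum of $|\sum_le_ly_l|$ over nonzero $e\in\{0,\pm1\}^q$, and is infinite for the empty list. Let $\sigma_h$ be the maximum of $\sigma_0$ and the separations of all lists of length $r$.

We claim that, for noisy $\mathbf Y$,
$$\mathbb P\big(|\langle\mathbf a_h,W(\mathbf Y)\rangle-\theta_h|\le md\sigma_h\big)\le\epsilon/M.\tag{12}$$
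If $\sigma_h=\sigma_0$, this follows from (11). Otherwise, take a list of length $r$ with separation $\sigma_h$. Each $Y_{j_l}$ can be generated by a fair choice between $z_0$ and $z_l$ with probability $2\pi_0$, and from a residual law otherwise.

Condition on everything except the fair choices. If there are $q$ of them, the $2^q$ possible values of $\langle\mathbf a_h,W(\mathbf Y)\rangle$ are at least $\sigma_h$ apart. A half-open interval of length $\sigma_h$ therefore has probability at most $\mathbb E2^{-q}=(1-\pi_0)^r$. The event in (12) is covered by $2md+1\le3md$ such intervals, which proves the claim.

Next, take a list of maximal length $q$ among those with separation greater than $\sigma_h$. Passing to a sublist cannot reduce the separation, so $q<r$. If $j$ is not in the list, appending any $(j,z)$ brings the separation to at most $\sigma_h$, and the combination responsible must involve the new entry. Hence $\langle\mathbf a_h,W_j(z)\rangle$ is within $\sigma_h$ of $\sum_le_l(j,z)y_l$ for some $e(j,z)\in\{0,\pm1\}^q$.

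It follows that $\langle\mathbf a_h,W(\mathbf c)\rangle$ is determined to within $d\sigma_h$ by the symbols $c_{j_1},\dots,c_{j_q}$ and the vector $\sum_je(j,c_j)\in[-d,d]^q$, where the sum is over $j$ outside the list. These data form a sketch into $(\mathbb Z_{|\mathcal Z|}\times\mathbb Z_{2d+1})^q$.

Among the vectors $\mathbf a_h/\sigma_h$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every $\mathbf a_h/\sigma_h$ is a combination of these at most $m$ vectors with coefficients in $[-1,1]$. Let $\phi$ be the concatenation of the sketches of the chosen tests. Then
$$\log|\Gamma|\le mr\log\big(|\mathcal Z|(2d+1)\big)\le Cb,$$
and $\phi(\mathbf c)$ determines *every* $\langle\mathbf a_h,W(\mathbf c)\rangle$ to within $md\sigma_h$. Let $g$ evaluate the tests on these estimates and apply the decision function of $f$. By (12) and a union bound, all $M$ outcomes are correct with probability at least $1-\epsilon$. ∎

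### A.3 Proof of Lemma 2

For a random element $S$ of $\Gamma$, let $\tau(S,v)$ be the total variation distance between the laws of $S$ and $S+v$. Suppose $\xi$ is independent of $S$ and uniform on a set of size $q$, and $a$ maps that set into $\Gamma$. Then, for any two of its elements $z,z'$,
$$H(S+a(\xi))-H(S)=I(\xi;S+a(\xi))\ge\frac1q\,\tau\big(S,a(z)-a(z')\big)^2.\tag{13}$$
To see this, write the mutual information as the average divergence of the conditional laws from their mixture. Keep the terms for $z$ and $z'$, and apply Pinsker's inequality and the triangle inequality.

**The partition.** Let the random set $U$ contain each index independently with probability $|\mathcal Z|\pi_0$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $\mathcal Z$, and put $S_J=\sum_{j\in J\cap U}\phi_j(\xi_j)$. Say that $J$ *conceals* an index $j\notin J$ if, for all $z,z'$,
$$\mathbb E_U\,\tau\big(S_J,\phi_j(z)-\phi_j(z')\big)\le\tfrac12,$$
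where $\tau$ is computed conditionally on $U$. If $J$ does not conceal $j$, then (13) and Jensen's inequality give
$$H(S_{J\cup\{j\}}\mid U)-H(S_J\mid U)\ge\pi_0/4 .$$

Start from any one index, and add unconcealed indices for as long as there are any. The entropy never exceeds $\ell$, so this stops at a set $J_0$ of size at most $1+4\ell/\pi_0\le5\ell/\pi_0$. Remove $J_0$ and repeat on the remaining indices to obtain $J_1$, and so on. Each $j\in J_t$ is then concealed by each of $J_0,\dots,J_{t-1}$.

**Extracting coins.** Fix $j\in J_t$, $v=\phi_j(z)-\phi_j(z')$ and a noisy $\mathbf Y$. We can generate $\mathbf Y$ by taking $Y_l=\xi_l$ for $l\in U$ and using residual laws elsewhere. By convexity of total variation, the independent sums $T_i=\sum_{l\in J_i}\phi_l(Y_l)$, for $i<t$, satisfy $\tau(T_i,v)\le\frac12$.

Let $\mu$ be the law of $T_i$. The measure $y\mapsto\min\{\mu(y),\mu(y+v)\}$ has mass at least $\frac12$. Scale it down to a measure $\nu$ of mass exactly $\frac12$. Then $\frac12(\nu(y)+\nu(y-v))\le\mu(y)$ for all $y$. So, with probability $\frac12$, we can generate $T_i$ as a draw from $2\nu$ plus $v$ times an independent fair bit.

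Consequently, $\phi(\mathbf Y)$ has the law of $T+Bv$, where $q\sim\mathrm{Bin}(t,\frac12)$ counts the fair bits and, given $(T,q)$, $B\sim\mathrm{Bin}(q,\frac12)$.

**Shifting the binomial.** The case $u=0$ is trivial. Otherwise $t\ge\beta^{-2}\ge256\ell$. Outside an event of probability $e^{-t/8}\le e^{-2\ell}$, we have $q\ge t/4\ge64\ell$. For such $q$, we have $|u|\le2\beta\sqrt q\le\sqrt{q\ell}$. Hoeffding's inequality gives $|B-q/2|\le\sqrt{q\ell}$ except with probability $2e^{-2\ell}$.

Let $p_q$ be the mass function of $B$. If $y$ and $y+1$ are both within $2\sqrt{q\ell}\le q/4$ of $q/2$, then
$$\left|\log\frac{p_q(y+1)}{p_q(y)}\right|=\left|\log\frac{q-y}{y+1}\right|\le\frac{|q-2y-1|}{q/4}\le16\sqrt{\ell/q}.$$
Taking $|u|$ steps gives $p_q(y)\le e^{32\beta\sqrt\ell}p_q(y+u)$ whenever $|y-q/2|\le\sqrt{q\ell}$. Multiply by $h(T+(y+u)v)$, sum over these $y$, and average over $(T,q)$. Adding the exceptional probabilities gives (6) for $uv$. ∎

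### A.4 Proof of Lemma 3

Put $R=72\ell^2$ and $\beta=\eta/(64R\sqrt\ell)$. Let $\mathcal A$ be the set of $\beta$-safe shifts listed in Lemma 2.

Start with $S=0$. While some $v\in\mathcal A$ has $\tau(S,v)>\frac16$, add to $S$ the product of $v$ and a new fair bit. By (13), each step raises $H(S)$ by at least $1/72$, so the process stops within $72\ell$ steps. Let $V$ be the sum of $\ell$ independent copies of the final $S$.

Every value of $V$ is a sum of at most $R$ elements of $\mathcal A$. Applying (6) repeatedly to translates of $h$ gives
$$\mathbb Eh(\phi(\mathbf Y)+V)\le e^{\eta/2}\big(\mathbb Eh(\phi(\mathbf Y))+3Re^{-2\ell}\big).$$
Since $e^{\eta/2}\le1+\eta$ and $\ell^2e^{-2\ell}\le e^{-\ell}\le\epsilon$, this proves (a).

For (b), every $v\in\mathcal A$ satisfies
$$|\mathbb E\chi(S)|\,|1-\chi(v)|=|\mathbb E\chi(S)-\mathbb E\chi(S+v)|\le2\tau(S,v)\le\tfrac13 .$$
If $|1-\chi(v)|\ge1$ for some $v\in\mathcal A$, then $|\mathbb E\chi(V)|\le3^{-\ell}$. So a character as in (b) has $|1-\chi(v)|<1$ throughout $\mathcal A$.

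Let $j\in J_t$ with $t\ge1$, and let $\vartheta\in[-\pi,\pi]$ be the argument of $\chi(\phi_j(z)-\phi_j(z'))$. For $1\le u\le\lfloor\beta\sqrt t\rfloor$, the number $u\vartheta$ is at distance less than $\pi/3$ from $2\pi\mathbb Z$. By induction on $u$, this forces $|u\vartheta|<\pi/3$. If $\beta\sqrt t\ge1$, it follows that
$$|\chi(\phi_j(z))-\chi(\phi_j(z'))|\le|\vartheta|\le\frac3{\beta\sqrt t}.$$
If $\beta\sqrt t<1$, the left side is at most $2$, so it obeys the same bound. Therefore
$$\mathcal E(\chi)\le\frac{5\ell}{\pi_0}\Big(4+\sum_{t=1}^d\frac9{\beta^2t}\Big)\le\frac{C\ell^2}{\beta^2}\le\frac{C\ell^7}{\eta^2}.\qquad∎$$

### A.5 Proof of Lemma 4

Fix a character with $|\mathbb E\chi(V)|>e^{-\ell}$ and a symbol $z_0$, and write $\zeta_j(z)=\chi(\phi_j(z))$. The complex vector
$$\mathbf w_\chi=\bigotimes_{j=1}^d\Big(\frac{\zeta_j(z_0)}{\sqrt{1-\lambda}}\,\mathbf e_*+\sum_z\frac{\zeta_j(z)-\zeta_j(z_0)}{\sqrt\lambda}\,\mathbf e_z\Big)$$
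satisfies $\mathbf w_\chi^\top\Phi(\mathbf c)=\prod_j\zeta_j(c_j)=\chi(\phi(\mathbf c))$. Since $1/(1-\lambda)\le1+2\lambda$,
$$\|\mathbf w_\chi\|_2^2\le\exp\big(2\lambda d+|\mathcal Z|\,\mathcal E(\chi)/\lambda\big).$$

By the choice of $\lambda$, we have $2\lambda d\le\frac1{16}\log n$. For the second term, the trivial bound $\mathcal E(\chi)\le8k$ gives
$$\frac{\mathcal E(\chi)}\lambda=\max\Big\{2\mathcal E(\chi),\frac{64k\,\mathcal E(\chi)}{\log n}\Big\}\le\max\Big\{2\sqrt{8k\,\mathcal E(\chi)},\frac{64k\,\mathcal E(\chi)}{\log n}\Big\}.$$
By Lemma 3(b) and the hypothesis, the right side is at most $\log n/(16|\mathcal Z|)$. Hence $\|\mathbf w_\chi\|_2^2\le n^{1/8}$.

For each $s\in\mathcal S$, expand $\mathbf 1\{g(y)=s\}=\sum_\chi\hat g_s(\chi)\chi(y)$, where $|\hat g_s(\chi)|\le1$. Then
$$\mathbf q(\mathbf c)_s=\sum_\chi\hat g_s(\chi)\,\mathbb E\chi(V)\,\chi(\phi(\mathbf c)).$$
The terms with $|\mathbb E\chi(V)|\le e^{-\ell}$ contribute at most $|\Gamma|e^{-\ell}\le\epsilon$ in absolute value. Let row $s$ of $\Theta$ be the real part of $\sum_\chi\hat g_s(\chi)\,\mathbb E\chi(V)\,\mathbf w_\chi$, summed over the other characters. Its norm is at most $|\Gamma|n^{1/16}$, and both claims follow. ∎
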